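\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Spacings Along a Single Sample Path]{Spacings Around an Order Statistic Along a Single Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized spacings adjacent to a central or intermediate order statistic $X_{k_n:n}$ from a regular parent are known to be asymptotically i.i.d.\ exponential. We ask when this law appears in one growing sample, as the almost sure limit of ordinary relative frequencies over $n$. The parent is assumed to have a positive continuous density at the relevant quantiles and von Mises tails at the relevant endpoints. For an arbitrary deterministic sequence of ranks we give a necessary and sufficient condition. It is a distribution-free series criterion that measures how few observations can play the role of $X_{k_n:n}$ while the sample size doubles. With $\nu_n=\min(k_n,n+1-k_n)$, the criterion holds whenever $\nu_n/(\log\log n)^3\to\infty$, and this rate is sharp. For nondecreasing $\nu_n$ it is equivalent to $\nu_n/\log\log n\to\infty$. Every exponent between $1$ and $3$ is the exact threshold for some family of ranks. The relative frequencies converge to the exponential law in probability if and only if $\nu_n\to\infty$ in density.
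\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ random variables (rvs) with a continuous cdf $F$, and write $X_{1:n}<\cdots<X_{n:n}$ for the first $n$ of them in increasing order. Fix integers $r\ge1$ and $s\ge0$, and deterministic ranks $k_n$ with $s<k_n\le n-r$ for all large $n$. Let $p_n=k_n/n$, let $f$ be the pdf, and let $\bD_n$ be the vector of normalized spacings
\[
D_{n,j}=\frac{X_{k_n+j:n}-X_{k_n+j-1:n}}{c_n},\quad -s<j\le r,\qquad c_n=\frac1{nf(F^{-1}(p_n))}.
\]
Nagaraja, Bharath and Zhang (2015), henceforth NBZ, proved that in the central and intermediate cases, under mild conditions on $F$, $\bD_n$ converges in distribution to a vector $\bZ$ of i.i.d.\ standard exponential rvs. This describes the neighborhood of $X_{k_n:n}$ over independent replications of a large sample. An observer who follows the order statistic in a single stream of data sees instead the strongly dependent sequence $(\bD_n)$. We ask whether that observer finds the same law, that is, whether with probability one
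\begin{equation}\label{P}
\frac1N\sum_{n\le N}g(\bD_n)\to Eg(\bZ)\quad\text{for every bounded continuous } g.\tag{P}
\end{equation}

No such statement is true of the order statistic itself. If $k_n=\lceil np\rceil$, then $F(X_{k_n:n})\le p$ exactly when a centered random walk is nonnegative at time $n$. The proportion of such $n\le N$ therefore has an arcsine limit law. For spacings the answer turns out to depend on how often the same observations return to rank $k_n$.

Say that an observation \emph{serves} at $n$ if it equals $X_{k_n:n}$. Let $I_l=\{n:2^l<n\le2^{l+1}\}$. For $0<\eps\le1$, let $R_l(\eps)$ be the least number of observations that between them serve at $\eps2^l$ or more of the indices in $I_l$. The numbers $\pi_l(\eps)=E\exp\{-R_l(\eps)\}$ depend on the ranks $k_n$ and not on $F$. Under the regularity condition (R) of Section 2.2, which covers the usual density and von Mises assumptions, we show that (P) holds almost surely if
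\begin{equation}\label{C}
\sum_l\pi_l(\eps)<\infty\quad\text{for every }\eps\in(0,1],\tag{C}
\end{equation}
and fails almost surely otherwise. In terms of the \emph{depth} $\nu_n=\min(k_n,n+1-k_n)$ we then obtain three explicit results. (i) Property (P) holds whenever $\nu_n/(\log\log n)^3\to\infty$. (ii) If $\nu_n$ is nondecreasing, (P) holds if and only if $\nu_n/\log\log n\to\infty$. (iii) For each $\gamma\in(1,3]$ there is a family of ranks for which the exact threshold is $(\log\log n)^\gamma$. The value $\gamma=3$ arises when the quantile level is simply held fixed between successive doublings of the sample size. Thus intermediate ranks that share one limit distribution can behave quite differently along a sample path.

Limit distributions for spacings and counts near an order statistic have been obtained by Siddiqui (1960), Pakes and Steutel (1997), Dembi\'nska et al.\ (2007), Pakes (2009) and NBZ, among others. Almost sure versions of limit theorems for the order statistics themselves are due to Stadtm\"uller (2002), Peng and Qi (2003), and Peng et al.\ (2008). Like the theorems of Brosamler (1988) and Schatte (1988) for sums, they use logarithmic or related weights. Devroye (1981) gave strong laws for the largest spacings. Deheuvels (1997) gave laws of the iterated logarithm for increments of the quantile process near a fixed level, where an increment spans many more than $\log n$ spacings. We know of no earlier characterization of the ranks for which (P) holds.

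In Section 2 we collect facts about sequential ranks, reduce the problem to exponential spacings, and estimate $\pi_l(\eps)$. The criterion (C) and the corresponding weak law are proved in Section 3. Section 4 evaluates the criterion for central, intermediate and extreme ranks. Section 5 treats counts of observations, and Section 6 gives an example and some consequences for estimation.

We write $X_i=F^{-1}(U_i)$ with i.i.d.\ standard uniform $U_i$, and put $x_p=F^{-1}(p)$ and $h(u)=f(F^{-1}(u))$. The letter $Z$ denotes an Exp($1$) rv. Finitely many initial values of $n$ and $l$ are ignored throughout. A sequence converges \emph{in density} if, for each neighborhood of the limit, the indices at which it lies outside that neighborhood form a set of density zero.

When one block $I_l$ is under discussion we put $a=2^l$ and $b=2^{l+1}$. We denote by $v_l(\eps)$ the $\lceil\eps a\rceil$th smallest of the depths $\nu_n$, $n\in I_l$. Thus at least $\eps a$ indices in $I_l$ have $\nu_n\le v_l(\eps)$, and fewer than $\eps a$ have $\nu_n<v_l(\eps)$. The positive constants $C$ and $\kappa$ may change from line to line and never depend on $l$.

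\section{Preliminaries}

\subsection{Sequential Ranks}
Let $\rho_n$ be the rank of $U_n$ among $U_1,\ldots,U_n$. Let $\mathcal S_N$ be the $\sigma$-field generated by $U_{1:N},\ldots,U_{N:N}$ and $U_{N+1},U_{N+2},\ldots$. The $\rho_n$ are independent, and $\rho_n$ is uniform on $\{1,\ldots,n\}$ (R\'enyi, 1962). Also $(\rho_1,\ldots,\rho_N)$ is independent of $\mathcal S_N$. We use three consequences.

First, for $m<n$ the rank of $U_{j:m}$ among $U_1,\ldots,U_n$ is a function of $\rho_{m+1},\ldots,\rho_n$. So the pattern of ties among the $U_{k_n:n}$, for $n$ in an interval $J$, depends only on the $\rho_n$ with $n\in J$. The patterns in disjoint intervals are independent.

Second, given $\rho_1,\ldots,\rho_N$, a specified union of $t$ spacings of the uniform sample of size $N$ has a Beta$(t,N+1-t)$ length. Its mean is $t/(N+1)$ and its variance is at most $t/(N+1)^2$.

Third, suppose that $t\le m/2$ spacings of the sample of size $m$ are marked by a rule that depends only on $\rho_1,\ldots,\rho_m$. Given these ranks, the probability that none of $U_{m+1},\ldots,U_N$ falls in a marked spacing is
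\begin{equation}\label{avoid}
\prod_{n=m+1}^N\Big(1-\frac tn\Big)\ge\Big(\frac mN\Big)^{2t}.
\end{equation}

The next lemma combines the Borel--Cantelli lemma with the first-entrance argument familiar from L\'evy's maximal inequality.

\begin{lemma}\label{BC}
Let $M$ be a power of two. Suppose that the event $A_l$ is determined by the $\rho_n$ with $2^l<n\le M2^{l+1}$, that $B_l\in\mathcal S_{2^l}$, and that $P(A_l\cap B_l)\ge P(A_l)/2$. If $\sum_lP(A_l)=\infty$, then almost surely infinitely many $B_l$ occur.
\end{lemma}

\begin{proof}
Restrict $l$ to a residue class modulo $\log_2(2M)$ on which the series diverges. These $A_l$ are independent, so infinitely many of them occur. The event $A_l\cap B_l$ belongs to $\mathcal S_{2^l}$ and is therefore independent of the earlier $A_{l'}$ in the class. Decomposing according to the first $l\ge l_0$ for which $A_l$ occurs, we get $P(\bigcup_{l\ge l_0}B_l)\ge1/2$ for every $l_0$. Hence infinitely many $B_l$ occur with probability at least $1/2$. By the Hewitt--Savage law this probability is $1$.
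\end{proof}

\subsection{Conditions on the Parent and Exponential Spacings}
Our assumption on $F$ concerns only the quantile levels that the ranks approach.

\medskip
\noindent\textbf{Condition (R).} For each limit point $p$ of $k_n/n$ the following holds.
\begin{itemize}
\item[(a)] If $0<p<1$, then $F$ has a pdf near $x_p$ that is positive and continuous at $x_p$.
\item[(b)] If $p=1$ [resp.\ $p=0$], then $F$ has a positive pdf near its upper [resp.\ lower] endpoint, and $h(1-t)$ [resp.\ $h(t)$] is regularly varying as $t\downarrow0$.
\end{itemize}

The uniform parent satisfies (R) for all ranks. Each of the three von Mises conditions used by Falk (1989) and NBZ implies (b). Indeed, under these conditions $t/h(1-t)$ is asymptotic to $x_{1-t}/\alpha$, to $(x_1-x_{1-t})/\alpha$, or to the mean residual life at $x_{1-t}$. These functions are regularly varying in the respective domains of attraction (Bingham et al., 1987, Sec.\ 8.13).

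Under (R), for every $\delta>0$ there is an $\eta>0$ such that, for all large $n$,
\begin{equation}\label{hreg}
\Big|\frac u{p_n}-1\Big|\le\eta\ \text{ and }\ \Big|\frac{1-u}{1-p_n}-1\Big|\le\eta
\quad\text{imply}\quad\Big|\frac{h(p_n)}{h(u)}-1\Big|\le\delta,
\end{equation}
and $dF^{-1}(u)=du/h(u)$ on this range of $u$. To see this, argue by contradiction along a subsequence on which $p_n$ converges. At an interior limit use continuity, and at an endpoint use the uniform convergence theorem for regularly varying functions.

We compare $\bD_n$ with the vector $\bY_n$ whose components are
\[
Y_{n,j}=(n-k_n-j+1)\log\frac{1-U_{k_n+j-1:n}}{1-U_{k_n+j:n}},\qquad -s<j\le r.
\]
By the representation of R\'enyi (1953), $\bY_n$ has exactly the distribution of $\bZ$.

\begin{lemma}\label{transfer}
Assume (R), and fix $\delta>0$ and $\eps\in(0,1]$. Outside an event of probability at most $C\exp\{-\kappa v_l(\eps)\}$, fewer than $\eps a$ indices $n\in I_l$ have $\max_j|D_{n,j}/Y_{n,j}-1|>\delta$.
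\end{lemma}

\begin{proof}
Put $v=v_l(\eps)$. We may assume that $v$ is large, since otherwise the bound is trivial. Let $\eta>0$ be small. For fixed $n$ and $i$, Chernoff's bound for the binomial distribution gives $P(|nU_{i:n}/i-1|>\eta/4)\le2e^{-\kappa i}$. Since $U_{i:n}$ is nonincreasing in $n$, control at $O(1/\eta)$ values of $n$ gives control, with $\eta$ in place of $\eta/4$, at all $n\in I_l$ with $n\ge i$. Sum over $i$, and repeat the argument for the rvs $1-U_1,1-U_2,\ldots$. Outside an event of probability $Ce^{-\kappa v}$ we then have
\[
\Big|\frac{nU_{i:n}}i-1\Big|\le\eta,\qquad\Big|\frac{n(1-U_{n+1-i:n})}i-1\Big|\le\eta
\qquad(n\in I_l,\ v/2\le i\le n).
\]
Suppose that these bounds hold and that $\nu_n\ge v$. For every $u$ between $U_{k_n-s:n}$ and $U_{k_n+r:n}$, both $u/p_n$ and $(1-u)/(1-p_n)$ are within $2\eta$ of $1$. The rvs $D_{n,j}/n$ and $Y_{n,j}/n$ are the integrals, over one and the same interval of such $u$, of
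\[
\frac{h(p_n)}{h(u)}\qquad\text{and}\qquad\frac{n-k_n-j+1}{n(1-u)}.
\]
By (\ref{hreg}), both integrands are as close to $1$ as we please when $\eta$ is small and $v$ is large. Fewer than $\eps a$ indices have $\nu_n<v$, and the lemma follows.
\end{proof}

In particular, $D_{n,j}/Y_{n,j}\to1$ in density almost surely if (R) holds and
\begin{equation}\label{V}
\sum_l\exp\{-\kappa v_l(\eps)\}<\infty\quad\text{for all }\kappa>0\text{ and }\eps\in(0,1].\tag{V}
\end{equation}

\subsection{Concentration of the Running Order Statistic}
The two lemmas of this subsection hold for any ranks $1\le k_n\le n$. The first shows that (C) is insensitive to powers.

\begin{lemma}\label{power}
(a) For every positive integer $q$, $R_l(\eps/q)\le\lceil R_l(\eps)/q\rceil$.

(b) If (C) holds, then $\sum_l\pi_l(\eps)^\kappa<\infty$ for all $\kappa>0$ and $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
(a) From an optimal set of $R_l(\eps)$ observations keep the $\lceil R_l(\eps)/q\rceil$ that serve most often.

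(b) Let $q\ge2/\eps$ be a power of two, and cut $I_l$ into $q$ intervals of equal length. Let $R^{(i)}$ be the least number of observations that serve at $\eps a/(2q)$ or more indices of the $i$th interval. The $R^{(i)}$ are independent by Section 2.1. By (a),
\[
R^{(i)}\ge R_l\big(\eps/(2q)\big)\ge2R_l\big(\eps/(4q)\big)-1.
\]
Observations that serve at $\eps a$ or more indices must reach the quota $\eps a/(2q)$ in at least two intervals. Otherwise their total would be less than $a/q+\eps a/2\le\eps a$. Hence $2R_l(\eps)\ge R^{(i)}+R^{(i')}$ for some $i<i'$, and
\[
\pi_l(\eps)\le\sum_{i<i'}Ee^{-R^{(i)}/2}\,Ee^{-R^{(i')}/2}\le e\,q^2\,\pi_l\big(\eps/(4q)\big)^2.
\]
Iterating, we find for each $\kappa>0$ an $\eps'>0$ with $\pi_l(\eps)^\kappa\le C\pi_l(\eps')$.
\end{proof}

\begin{lemma}\label{bounds}
With $C$ and $\kappa$ depending only on $\eps$,
\[
\exp\{-4v_l(\eps)\}\le\pi_l(\eps)\le C\exp\{-\kappa\,v_l(\eps/2)^{1/3}\}.
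\]
\end{lemma}

\begin{proof}
For the lower bound put $v=v_l(\eps)$. The depth of a given observation in the sample cannot decrease as the sample grows. So an observation that serves at an $n\in I_l$ with $\nu_n\le v$ had depth at most $v$ either in the sample of size $a$ or on its arrival during $I_l$. The expected number of such observations is at most $2v+\sum_{n\in I_l}2v/n\le4v$. Thus $ER_l(\eps)\le4v$, and Jensen's inequality applies.

For the upper bound put $v=v_l(\eps/2)$, which we may assume to be large. Note that $v\le a$. Let $I^*=\{n\in I_l:\nu_n\ge v\}$, and take $n<n'$ in $I^*$. The same observation serves at $n$ and $n'$ exactly when $k_{n'}-k_n$ of $U_{n+1},\ldots,U_{n'}$ fall below $u=U_{k_n:n}$. Given $u$, this binomial probability is at most $C\{(n'-n)u(1-u)\}^{-1/2}$. Moreover,
\[
E\frac1{U_{k_n:n}(1-U_{k_n:n})}=\frac n{k_n-1}+\frac n{n-k_n}\le\frac{Ca}v .
\]
Hence $P(U_{k_n:n}=U_{k_{n'}:n'})\le C(a/v)^{1/2}(n'-n)^{-1/2}$.

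Let $m=\lfloor\theta v^{1/3}\rfloor$, where $\theta\in(0,1)$ will be chosen shortly. Cut $I_l$ into $m$ intervals $J$ of length at most $2a/m$. Let $Q_J$ count the ordered pairs of indices in $J\cap I^*$, equal indices included, at which the same observation serves. The last bound gives $EQ_J\le C(a/m)^{3/2}(a/v)^{1/2}$. Let $H_J$ be the largest number of indices in $J\cap I^*$ served by a set of at most $m$ observations. By the Cauchy--Schwarz inequality $H_J\le(mQ_J)^{1/2}$, so
\[
E\sum_JH_J\le Ca\,(m^3/v)^{1/4}\le\eps a/4
\]
if $\theta$ is small enough. The $H_J$ are independent and lie in $[0,2a/m]$. If $R_l(\eps)\le m$, then $\sum_JH_J\ge\eps a/2$. By the inequality of Hoeffding (1963), this has probability at most $e^{-\eps^2m/32}$. Therefore $\pi_l(\eps)\le e^{-m}+e^{-\eps^2m/32}$.
\end{proof}

Lemma \ref{power}(b) and the lower bound in Lemma \ref{bounds} show that (C) implies (V).

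\section{Spacings Around an Order Statistic of Arbitrary Rank}

\subsection{An Upper Bound for Deviations in a Block}
The same data determine which observations serve and how long the neighboring spacings are. To separate these two effects we reveal the sample in order of size. The indices at which an observation serves are then known before the spacings to its right are seen.

\begin{lemma}\label{upper}
Let $s=0$. Let $g$ and $\phi_n$ be Borel functions bounded by $1$ in absolute value, with $Eg(\bZ)=0$, and put $\xi_n=\phi_n(U_{k_n:n})g(\bY_n)$. Then, with $C$ and $\kappa$ depending only on $\eps$ and $r$,
\[
P\Big(\Big|\sum_{n\in I_l}\xi_n\Big|>5\eps a\Big)\le C\pi_l(\eps)^\kappa .
\]
\end{lemma}

\begin{proof}
Write $y_i=U_{i:b}$. Let $\mathcal G_i$ be generated by $y_1,\ldots,y_i$ and by their positions in the sequence $U_1,\ldots,U_b$. Given $\mathcal G_i$, the other $b-i$ observations are i.i.d.\ uniform on $(y_i,1)$. The set $J_i$ of indices $n\in I_l$ at which $y_i$ serves is $\mathcal G_i$-measurable. For $n\in J_i$, exactly $n-k_n$ of the unrevealed observations belong to the sample of size $n$, so $\bY_n$ has conditionally the distribution of $\bZ$. Let $\bar\xi_i$ be the average of the $\xi_n$ over $J_i$, with $\bar\xi_i=0$ if $J_i$ is empty. Then $E(\bar\xi_i\mid\mathcal G_i)=0$.

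Call $U_1,\ldots,U_a$ \emph{old}. Choose $T$ so that a binomial rv with parameters $T$ and $1/8$ is less than $r$ with probability at most $\eps$. Call $i$ \emph{regular} if $b-i\ge8T$ and at least a quarter of $y_{i+1},\ldots,y_b$ are old. For a number $m>0$ to be chosen later, call $i$ \emph{light} if $|J_i|\le a/m$. Both properties are $\mathcal G_i$-measurable. Put $w_i=|J_i|/a$ if $i$ is regular and light, and $w_i=0$ otherwise. Then $\sum w_i\le1$ and $\sum w_i^2\le1/m$.

For regular $i$, let $\chi_i$ be the indicator that fewer than $r$ of $y_{i+1},\ldots,y_{i+T}$ are old. Each of these points is old with conditional probability at least $1/8$, given the preceding ones. Hence $E(\chi_i\mid\mathcal G_i)\le\eps$. Old observations belong to every sample of size $n\in I_l$. So when $\chi_i=0$, all the order statistics that enter $\bar\xi_i$ are among $y_i,\ldots,y_{i+T}$. It follows that
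\[
\zeta_i=\bar\xi_i(1-\chi_i)+\chi_i
\]
is $\mathcal G_{i+T}$-measurable. It satisfies $|\zeta_i|\le1$, $\zeta_i\ge\bar\xi_i$ and $E(\zeta_i\mid\mathcal G_i)\le2\eps$. Setting $\zeta_i=0$ for irregular $i$, we get
\[
\sum_iw_i\bar\xi_i\le2\eps+\sum_iw_i\{\zeta_i-E(\zeta_i\mid\mathcal G_i)\}.
\]
Split the last sum according to the residue of $i$ modulo $T$. Each part $\Sigma$ is a martingale with predictable weights. Conditional use of Hoeffding's lemma gives $E\exp(\lambda\Sigma-\frac12\lambda^2\sum w_i^2)\le1$ for all $\lambda$, and hence $P(\Sigma>x)\le e^{-mx^2/2}$ for $x>0$. Therefore
\begin{equation}\label{mart}
P\Big(\sum_iw_i\bar\xi_i>3\eps\Big)\le T\exp\{-m\eps^2/(2T^2)\}.
\end{equation}

It remains to count the omitted indices. Fewer than $m$ values of $i$ fail to be light. They serve at fewer than $\eps a$ indices unless $R_l(\eps)<m$, an event of probability at most $e^m\pi_l(\eps)$.

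Next let $v=v_l(\eps)$, and suppose that $v>8T$. If $n\in J_i$ and $\nu_n\ge v$, then $b-i\ge n-k_n\ge v-1$. By Hoeffding's inequality for sampling without replacement, the probability that fewer than a quarter of the largest $t$ observations are old is at most $e^{-t/8}$. Sum this over $t\ge v-1$. Outside an event of probability $Ce^{-v/8}$, irregular points serve only at indices with $\nu_n<v$, and so at fewer than $\eps a$ indices. By enlarging $C$, this statement also covers $v\le8T$.

Combining these estimates with (\ref{mart}), we obtain
\[
P\Big(\sum_{n\in I_l}\xi_n>5\eps a\Big)\le Te^{-m\eps^2/(2T^2)}+e^m\pi_l(\eps)+Ce^{-v/8}.
\]
Take $m=-\frac12\log\pi_l(\eps)$, and note that $e^{-v/8}\le\pi_l(\eps)^{1/32}$ by Lemma \ref{bounds}. The same argument applies to $-g$.
\end{proof}

\subsection{Lower Bounds}
For the converse we find events, expressed in the sequential ranks alone, under which many spacings are likely to be atypical. The idea is that a spacing which receives no new observation for a long time is probably short.

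\begin{lemma}\label{lower}
Let $S_n=n(U_{k_n+1:n}-U_{k_n:n})$. If (C) fails, then almost surely the empirical distribution of $(S_n)_{n\le N}$ does not converge to Exp($1$).
\end{lemma}

\begin{proof}
Suppose that $\sum_l\pi_l(\eps_0)=\infty$. For an integer $q$ put $\eps=\eps_0/q$ and $T=\lceil\eps^{-1/2}\rceil$, and let $M$ be the least power of two with $M\ge\eps^{-2}$. Take $q$ so large that
\[
T\ge16,\qquad T\eps\le\tfrac12,\qquad 2T\log M\le q,\qquad 4T/M+e^{-T/4}<\eps/4 .
\]
Let $B_l$ be the event that $S_n\notin(4T/M,T/4)$ for at least $\eps a/4$ indices $n\in I_l$. An Exp($1$) rv lies outside this interval with probability less than $\eps/4$. Hence it suffices to show that infinitely many $B_l$ occur.

For $N\ge n$, let $t_n(N)$ be the number of spacings into which the sample of size $N$ divides the interval $(U_{k_n:n},U_{k_n+1:n})$. It is a function of $\rho_{n+1},\ldots,\rho_N$. Define
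\begin{align*}
A_l&=\{t_n(b)>T\text{ for at least $\eps a/2$ indices }n\in I_l\},\\
A_l'&=\{t_n(Mb)\le T\text{ for at least $\eps a/2$ indices }n\in I_l\}.
\end{align*}
Condition on $\rho_1,\ldots,\rho_b$, and suppose that $A_l$ does not occur. Choose $R_l(\eps)$ observations that serve at $\eps a$ or more indices. To the right of each, mark the next $T$ spacings of the sample of size $b$, or as many as exist. At most $TR_l(\eps)\le T\lceil\eps a\rceil\le a$ spacings are marked when $l$ is large. If none of $U_{b+1},\ldots,U_{Mb}$ falls in a marked spacing, then $A_l'$ occurs. By (\ref{avoid}) and Lemma \ref{power}(a),
\[
P(A_l)+P(A_l')\ge EM^{-2TR_l(\eps)}\ge M^{-2T}\pi_l(\eps_0).
\]
So at least one of $\sum P(A_l)$ and $\sum P(A_l')$ diverges.

We now use the beta distribution of Section 2.1. If $t_n(b)>T$, Chebyshev's inequality gives
\[
P(S_n<T/4\mid\rho_1,\ldots,\rho_b)\le4/T\le1/4 .
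\]
If $t_n(Mb)\le T$, Markov's inequality gives
\[
P(S_n>4T/M\mid\rho_1,\ldots,\rho_{Mb})\le1/4 .
\]
In either case, with conditional probability at least $1/2$, the displayed event occurs for at most half of the indices concerned. Thus $P(A_l\cap B_l)\ge P(A_l)/2$ and $P(A_l'\cap B_l)\ge P(A_l')/2$. Lemma \ref{BC} completes the proof.
\end{proof}

When (V) holds, Lemma \ref{transfer} carries this conclusion over to every parent satisfying (R). Ranks too shallow for (V) need a separate argument.

\begin{lemma}\label{shallow}
Assume (R), and fix $\eps_0\in(0,1]$ and $\kappa_0>0$. There are $\eps>0$, $x\in(0,\eps/2)$ and a power of two $M$ with the following property. Let $B_l$ be the event that $D_{n,1}\le x$ for at least $\eps a/2$ indices $n\in I_l$. For every large $l$ with $v_l(\eps_0)\le l$ there is an event $A_l$, determined by the $\rho_n$ with $a<n\le Mb$, such that
\[
P(A_l)\ge C^{-1}\exp\{-\kappa_0v_l(\eps_0)\},\qquad P(B_l\mid A_l)\ge1/2 .
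\]
\end{lemma}

\begin{proof}
Put $v=v_l(\eps_0)$. Number the spacings of a sample from $0$, so that spacing $k$ lies between the $k$th and $(k+1)$th order statistics. Reflecting the sample replaces spacing $k_n$ by spacing $n-k_n$ and preserves the form of the normalization. We may therefore assume that at least $\eps_0a/2$ indices in $I_l$ have $k_n\le v$. As only large $l$ matter, we may also assume that $0$ is a limit point of $p_n$, so that $h$ is regularly varying at $0$.

Let $q$ be a large power of two, and put $M=q^3$ and $\eps=\eps_0/(2q^2)$. Cut $I_l$ into $q$ equal intervals, and split $\{1,\ldots,v\}$ into residue classes modulo $q$. For some interval $J$ and some class $\mathcal K$, the set $J^*=\{n\in J:k_n\in\mathcal K\}$ has at least $\eps a$ elements. Let $n_1=\max J$, and mark the spacings of the sample of size $n_1$ whose numbers are in $\mathcal K$. Let $A_l$ be the event that $\rho_n>v+1$ for all $n\in J$, and that none of $U_{n_1+1},\ldots,U_{Mb}$ falls in a marked spacing. By (\ref{avoid}),
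\[
P(A_l)\ge e^{-2(v+1)/q}(2M)^{-2(v/q+1)}\ge C^{-1}e^{-\kappa_0v}
\]
if $q$ is large enough.

Condition on $A_l$. The smallest $v+1$ order statistics then stay the same throughout $J$. Each marked spacing is a single spacing of the sample of size $Mb$, and so has mean length $1/(Mb+1)$. In particular, the total marked length $\Lambda$ has mean at most $l/a$. The conditioning changes the joint density of the spacings at size $n_1$ only by a factor proportional to $(1-\Lambda)^{Mb-n_1}$. Hence the unmarked spacings, divided by their sum $1-\Lambda$, are still uniformly distributed on a simplex. Their number $n'$ lies between $a/2$ and $b$.

Fix $n\in J^*$ and put $k=k_n$. Of the $k$ spacings to the left of $U_{k:n}$, some number $k'\in[k/2,k]$ are unmarked. Therefore
\[
(1-\Lambda)\beta\le U_{k:n}<U_{k+1:n}\le\beta+\Lambda',
\]
where $\beta$ is Beta$(k',n'-k')$ and $\Lambda'$ is the total length of at most $k$ marked spacings. The distributions of $n'\beta/k'$, for $1\le k'<n'$, are tight in $(0,\infty)$. So there is an absolute constant $C_0$ such that $[U_{k:n},U_{k+1:n}]\subset[p_n/C_0,C_0p_n]$ with probability at least $7/8$. Since $p_n\le l/a$, on this event regular variation gives
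\[
D_{n,1}\le C_1n(U_{k+1:n}-U_{k:n}),
\]
with $C_1$ depending only on $F$. By Markov's inequality, the right side exceeds $x=8C_1/M$ with probability at most $1/8$. Thus $P(D_{n,1}>x\mid A_l)\le1/4$ for each $n\in J^*$, which gives $P(B_l\mid A_l)\ge1/2$. Finally, $x<\eps/2$ once $q>32C_1/\eps_0$.
\end{proof}

\subsection{The Strong and Weak Laws}
We can now state the main result. It includes a pathwise form of the independence between the spacings and the normalized order statistic
\[
V_n=\frac{X_{k_n:n}-F^{-1}(p_n)}{c_n\sqrt{np_n(1-p_n)}}.
\]

\begin{theorem}\label{main}
Assume (R).
\begin{itemize}
\item[(a)] If (C) holds, then (P) holds almost surely. Moreover, for every bounded uniformly continuous $\phi$ and every bounded continuous $g$,
\begin{equation}\label{indep}
\frac1N\sum_{n\le N}\phi(V_n)\{g(\bD_n)-Eg(\bZ)\}\overset{a.s.}\longrightarrow0 .
\end{equation}
\item[(b)] If (C) fails, then almost surely (P) fails, already for the single spacing $D_{n,1}$.
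\end{itemize}
\end{theorem}

\begin{proof}
(a) First let $s=0$, and let $\xi_n$ be as in Lemma \ref{upper}. By Lemma \ref{power}(b), the bound in Lemma \ref{upper} is summable in $l$ for every $\eps$. The same bound holds with $\phi_n1\{n\le a+ia/q\}$ in place of $\phi_n$, for any fixed $q$ and $i=1,\ldots,q$. Since $|\xi_n|\le1$ and $\eps$ and $q$ are arbitrary, the Borel--Cantelli lemma gives $\max_{N\in I_l}|\sum_{2^l<n\le N}\xi_n|=o(2^l)$ almost surely. Hence
\begin{equation}\label{slln}
\frac1N\sum_{n\le N}\xi_n\overset{a.s.}\longrightarrow0 .
\end{equation}
Take $\phi_n=1$, and let $g$ run through a countable convergence-determining family, centered and scaled. This gives (P) with $\bY_n$ in place of $\bD_n$. As (C) implies (V), we have $D_{n,j}/Y_{n,j}\to1$ in density, and (P) follows.

Next we show that (C) for ranks $k_n\ge2$ implies (C) for the ranks $k_n-1$. By symmetry, (C) holds for the ranks $n+1-k_n$. Apply the case just proved, with $r=1$, to these ranks and the uniform sample $(1-U_i)$. It shows that the empirical distribution of $n(U_{k_n:n}-U_{k_n-1:n})$, $n\le N$, converges almost surely to Exp($1$). These are the spacings to the right of rank $k_n-1$. By Lemma \ref{lower}, (C) must hold for $k_n-1$.

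For general $s$ it follows that (C) holds for $k_n-s$. The vector $\bY_n$ is formed from the $r+s$ spacings to the right of that rank. So (\ref{slln}) holds with $\xi_n=\phi_n(U_{k_n-s:n})g(\bY_n)$, and (P) follows as before.

To prove (\ref{indep}), define $V_n'$ like $V_n$, but with $X_{k_n-s:n}$ in place of $X_{k_n:n}$. By (\ref{slln}), the assertion holds with $V_n'$ and $\bY_n$ in place of $V_n$ and $\bD_n$. The empirical distributions of $\bD_n$ and $\bY_n$ are tight, and (V) implies that $np_n(1-p_n)\ge(\nu_n-1)/2\to\infty$ in density. Hence both $V_n-V_n'$ and $g(\bD_n)-g(\bY_n)$ tend to $0$ in density, and (\ref{indep}) follows.

(b) Suppose first that (V) holds. Lemma \ref{transfer}, applied to $F$ and to the uniform parent, shows that $D_{n,1}/S_n\to1$ in density almost surely. The claim then follows from Lemma \ref{lower}.

If (V) fails, then $\sum_l\exp\{-\kappa_0v_l(\eps_0)\}=\infty$ for some $\kappa_0$ and $\eps_0$. The series still diverges when restricted to those $l$ with $v_l(\eps_0)\le l$. Take $A_l$ from Lemma \ref{shallow} for these $l$, and let $A_l$ be empty for the others. By Lemma \ref{BC}, infinitely many of the events $B_l$ of Lemma \ref{shallow} occur. Since $P(Z\le x)\le x<\eps/2$, this rules out convergence to Exp($1$).
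\end{proof}

The same estimates settle convergence in probability.

\begin{theorem}\label{weak}
Assume (R). The convergence in (P) holds in probability for every bounded continuous $g$ if and only if $\nu_n\to\infty$ in density.
\end{theorem}

\begin{proof}
The condition is equivalent to $v_l(\eps)\to\infty$ for every $\eps$, and it is unchanged when $k_n$ is replaced by $k_n-s$. If it holds, then by Lemma \ref{bounds} the bound in Lemma \ref{upper} for the ranks $k_n-s$ tends to zero. So does the bound in Lemma \ref{transfer}. Summing over blocks, with $\phi_n=1\{n\le N\}$, gives convergence in probability first for $\bY_n$ and then for $\bD_n$.

If the condition fails, then $v_l(\eps_0)$ is bounded along a subsequence for some $\eps_0$. Along it, the events $B_l$ of Lemma \ref{shallow} have probabilities bounded away from zero. So the proportion of $n\in I_l$ with $D_{n,1}\le x$ does not converge in probability to $P(Z\le x)$.
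\end{proof}

\subsection{Remarks - Arbitrary Ranks}
Condition (C) involves neither $r$ nor $s$. Thus, if one adjacent spacing is exponential along almost every path, then so are all the others considered, and they are jointly independent in the sense of (P). Relation (\ref{indep}) is the pathwise counterpart of the independence in Theorems 2(a) and 3 of NBZ. It holds even though the averages of $\phi(V_n)$ alone need not converge.

In its use of dyadic blocks, (C) resembles the criterion of Prokhorov (1950) for the strong law for independent summands. Here the spacings in different blocks are dependent. The independence that the converse needs is supplied by the sequential ranks.

\section{The Central, Intermediate and Extreme Cases}

We now evaluate the criterion. We use the following elementary fact. For a nondecreasing sequence $z_l$,
\begin{equation}\label{series}
\sum_le^{-\kappa z_l}<\infty\ \text{ for every }\kappa>0\quad\text{if and only if}\quad z_l/\log l\to\infty .
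\end{equation}
Necessity holds because the terms of a convergent series with nonincreasing positive terms are $o(1/l)$. Note also that $\log\log n\sim\log l$ for $n\in I_l$.

\subsection{Conditions on the Depth}

\begin{theorem}\label{depth}
Assume (R).
\begin{itemize}
\item[(a)] If $\nu_n/(\log\log n)^3\to\infty$, then (P) holds almost surely.
\item[(b)] Let $\nu_n$ be nondecreasing. Then (P) holds almost surely if and only if $\nu_n/\log\log n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{main} and the upper bound in Lemma \ref{bounds}. For necessity in (b), note that (P) implies (C) and hence (V). Since $v_l(\eps)\le\nu_{2^{l+1}}$, (\ref{series}) gives $\nu_n/\log\log n\to\infty$.

For sufficiency we verify (C). Each $k_n$ equals $\nu_n$ or $n+1-\nu_n$. Observations that serve at $\eps a$ indices for $k_n$ therefore serve at $\eps a/2$ or more indices for one of these two rank sequences. By symmetry, it is enough to treat $k_n=\nu_n$.

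Fix $\eps$. Choose $\theta\in(0,1)$ with $e^{-1/(2\theta)}\le\eps/4$, and put $\delta=\eps\theta/16$. Consider first the blocks with $\nu_b>(1+\delta)\nu_a$. In the $i$th such block all depths are at least $(1+\delta)^{i-1}$. By Lemma \ref{bounds}, these blocks make a finite contribution to $\sum_l\pi_l(\eps)$.

Now take a block with $\nu_b\le(1+\delta)v$, where $v=\nu_a$ is large. Call $n\in I_l$ a \emph{low arrival} if $\rho_n\le v$. These events are independent, and each has probability at least $v/(2a)$. Let $q$ be the power of two with $\theta v/2<q\le\theta v$, and cut $I_l$ into $q$ equal intervals. Each of them is free of low arrivals with probability at most $e^{-v/(2q)}\le\eps/4$.

Suppose that an observation serves at $n'$ and at $n''\ge n'$ in $I_l$. Its rank is at least $v$ from $n'$ onward, so every low arrival in $(n',n'']$ raises that rank by one. Hence $(n',n'']$ contains at most $k_{n''}-k_{n'}$ low arrivals.

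Assume that $R_l(\eps)\le\eps q/8$, and take an optimal set of observations. For each of them form the span $(n',n'']$ from its first to its last service in $I_l$. A minimal subfamily of the spans with the same union covers no index more than twice. Since $k_n$ is nondecreasing, the union contains at most
\[
2(k_b-k_a)\le2\delta v\le\eps q/4
\]
low arrivals. On the other hand, the chosen observations serve in at least $\eps q$ of the $q$ intervals. At most $2R_l(\eps)\le\eps q/4$ of these intervals contain one of the endpoints $n'$ or $n''$, and the rest lie inside the union. So at least $\eps q/2$ intervals are free of low arrivals. By Hoeffding's inequality this has probability at most $e^{-\eps^2q/8}$. Consequently
\[
\pi_l(\eps)\le e^{-\eps q/8}+e^{-\eps^2q/8}\le2\exp\{-\kappa\nu_{2^l}\},
\]
which is summable when $\nu_n/\log\log n\to\infty$.
\end{proof}

\subsection{Thresholds Between the Two Rates}
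Let $w_l$ be nondecreasing, with $w_l\to\infty$ and $w_l=O(l)$, and let $0\le\theta<1$. Consider the intermediate ranks
\begin{equation}\label{saw}
k_n=\lfloor nw_l2^{-l}\rfloor+\big(n\bmod\lceil w_l^\theta\rceil\big),\qquad n\in I_l .
\end{equation}
For $\theta=0$ the second term vanishes, and we follow the sample quantile of the fixed level $w_l2^{-l}$ throughout $I_l$. For $\theta>0$ the rank also cycles through a range that is small compared with $k_n$.

\begin{theorem}\label{sharp}
Let $k_n$ be given by (\ref{saw}), assume (R), and put $\gamma=1/\max(\theta,1/3)$. Then (P) holds almost surely if and only if $k_n/(\log\log n)^\gamma\to\infty$.
\end{theorem}

\begin{proof}
Write $w=w_l$, $p=w/a$ and $m=m_l=\lceil w^{1/\gamma}\rceil$. For large $l$ we have $w-1\le k_n=\nu_n\le3w$ on $I_l$. So the stated condition means that $m_l/\log l\to\infty$.

\emph{Sufficiency.} For $\theta\le1/3$ apply Theorem \ref{depth}(a). For $\theta>1/3$, the second term in (\ref{saw}) has period $m$. The number of $n\in I_l$ with $\rho_n\le3w$ has mean at most $3w$, so it exceeds $\sqrt a$ with probability at most $3w/\sqrt a$. Suppose that it does not. Then all but $(\sqrt a+2)m=o(a)$ indices of $I_l$ lie in complete periods, each starting at a multiple of $m$, that contain no such $n$. In such a period the order statistics of rank at most $3w$ do not change, while $k_n$ increases strictly. Hence no observation serves twice in it. It follows that $R_l(\eps)\ge\eps m/2$ for large $l$. Thus
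\[
\pi_l(\eps)\le e^{-\eps m/2}+3w/\sqrt a,
\]
and (C) holds.

\emph{Necessity.} We show that $\pi_l(1)\ge e^{-Cm}$. Let $W_n$ be the number of $i\le n$ with $U_i\le p$, and let
\[
G=\{|W_n-np|\le m\text{ for all }n\le b\}.
\]
Cover $\{1,\ldots,b\}$ by consecutive stretches of $\lceil m^2/p\rceil$ indices. Since $w\le m^3$, at most $2w/m^2+1\le3m$ stretches are needed. Over one stretch, the increments of $(W_n-np)/m$ converge to a standard Brownian motion on $[0,1]$ as $l\to\infty$. This is the invariance principle for triangular arrays, the steps being bounded by $1/m$. So there is an absolute constant $\tau>0$ with the following property for large $l$. With probability at least $\tau$, the increment of $W_n-np$ stays in $[-m/2,m/2]$ during a stretch and ends with a prescribed sign. Prescribe in each stretch the sign that points back toward zero. Then $|W_n-np|\le m/2$ at the ends of the stretches, and $|W_n-np|\le m$ throughout. Hence $P(G)\ge\tau^{3m}$.

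Fix $L\ge6$ and consider the intervals $(p-Lm/a,p]$ and $(p,p+Lm/a]$. They lie in $(0,1)$ for large $l$, because $m=o(w)$ and $p\to0$. Let $G'$ be the event that each of them contains more than $2m$ of $U_1,\ldots,U_a$, and that together they contain at most $8Lm$ of $U_1,\ldots,U_b$. By Chernoff's bounds, $G'$ fails with probability at most $3e^{-Lm/8}$. This is at most $\tau^{3m}/2$ if $L$ is large enough.

On $G$ we have $|W_n-k_n|\le2m$ for all $n\in I_l$. On $G\cap G'$, therefore, every $U_{k_n:n}$ with $n\in I_l$ lies in one of the two intervals, and $R_l(1)\le8Lm$. It follows that
\[
\pi_l(1)\ge\tfrac12\tau^{3m}e^{-8Lm}\ge e^{-Cm}.
\]
If (P) holds almost surely, Theorem \ref{main} and Lemma \ref{power}(b) now give $\sum_le^{-\kappa m_l}<\infty$ for every $\kappa>0$. By (\ref{series}), $m_l/\log l\to\infty$.
\end{proof}

Take $\theta=0$ and $w_l=A(\log l)^3$ with any $A>0$. Then $\liminf\nu_n/(\log\log n)^3=A$, and yet (P) fails almost surely. So the growth condition in Theorem \ref{depth}(a) cannot be replaced by a positive lower bound on this ratio, however large.

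\subsection{Remarks - The Three Cases}
In the central case, $k_n/n\to p\in(0,1)$, Theorem \ref{depth}(a) gives (P) whenever $f$ is positive and continuous at $x_p$. No rate of convergence of $k_n/n$ is needed.

In the extreme case $\nu_n$ is bounded, and by Theorem \ref{weak} property (P) fails even in probability. This applies in particular to the uniform parent, whose extreme spacings are i.i.d.\ exponential in the limit (NBZ, Lemma 1 and Theorem 4).

In the intermediate case, the rate $\log\log n$ is familiar. It is the threshold for the almost sure convergence of $nU_{k_n:n}/k_n$ to $1$ (Kiefer, 1972; Wellner, 1978), and Lemma \ref{transfer} is a blockwise version of such ratio theorems. Theorem \ref{sharp} shows that (P) can fail well above that threshold. The failure is therefore not caused by an unstable normalization.

The exponent $3$ has the following informal explanation. Relative to the observations already present, the running order statistic moves like a random walk that takes about $\nu_n$ steps while $n$ doubles. The spacings act as its scenery, in the sense of Kesten and Spitzer (1979). For nearly constant $k_n$ the walk has a drift and visits a number of sites of order $\nu_n$. For nearly constant $k_n/n$ it has no drift. It can then be confined to $m$ sites at a cost of order $\nu_n/m^2$ in log-probability, and these sites can be made atypical at a cost of order $m$. The two costs balance at $m=\nu_n^{1/3}$. This is the trapping mechanism of Donsker and Varadhan (1979), which also governs large deviations in a bounded independent scenery (Asselah and Castell, 2003). Those results do not apply directly here, since the spacings change with $n$ and are generated by the data that drive the walk.

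\section{Counts of Observations Along a Sample Path}

Following NBZ, let $K_-(n,k,d)$ and $K_+(n,k,d)$ be the numbers of $X_1,\ldots,X_n$ in $(X_{k:n}-d,X_{k:n})$ and in $(X_{k:n},X_{k:n}+d)$. The Poisson limits for these counts also have a pathwise form.

\begin{corollary}
Assume (R), and let $\nu_n\to\infty$. Then (C) is necessary and sufficient for the following to hold almost surely. For all $\lambda,\mu>0$ and all integers $i,j\ge0$,
\[
\frac1N\,\#\{n\le N:K_-(n,k_n,\lambda c_n)=i,\ K_+(n,k_n,\mu c_n)=j\}\to e^{-\lambda-\mu}\frac{\lambda^i\mu^j}{i!\,j!}.
\]
\end{corollary}

\begin{proof}
Assume (C). Since $\nu_n\to\infty$, almost surely (P) holds for all $r$ and $s$ simultaneously. For $s>i$ and $r>j$, the event being counted is described by inequalities between partial sums of the coordinates of $\bD_n$ and the numbers $\lambda$ and $\mu$. These define a continuity set for the law of $\bZ$, whose probability is the stated product.

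Conversely, the limits sum to $1$ over $i$ and $j$, so the marginal frequencies also converge. In particular, the frequency of $\{K_+(n,k_n,\mu c_n)=0\}=\{D_{n,1}\ge\mu\}$ tends to $e^{-\mu}$ for every $\mu$. By Theorem \ref{main}(b), (C) holds.
\end{proof}

\section{Discussion}

\subsection{An Example}
Take a uniform, exponential or normal parent, and compare the ranks
\[
k_n=\lfloor(\log\log n)^2\rfloor\qquad\text{and}\qquad k_n'=\lfloor n2^{-l}(\log l)^2\rfloor,\quad n\in I_l .
\]
All limit points of $k_n'/k_n$ lie in $[1,2]$, and for both sequences the adjacent spacings are asymptotically i.i.d.\ exponential in distribution. By Theorem \ref{depth}(b), almost every sample path displays this law around $X_{k_n:n}$. By Theorem \ref{sharp}, almost no path displays it around $X_{k_n'{}:n}$. Reflection gives the corresponding example in the upper tail.

\subsection{Inferential Implications}
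A fixed number of spacings at one sample size gives a pivot for $f(x_p)$, as noted by Siddiqui (1960) and NBZ, but the resulting estimate is not consistent. The history of a single spacing does give a consistent estimate. If $k_n/n\to p\in(0,1)$ and $f$ is positive and continuous at $x_p$, then by Theorem \ref{depth}(a) the median of
\[
n(X_{k_n+1:n}-X_{k_n:n}),\qquad n\le N,
\]
converges almost surely to $(\log2)/f(x_p)$.

Similarly, suppose that the $X_i$ are positive and that $xf(x)/\{1-F(x)\}\to\alpha\in(0,\infty)$ as $x\to\infty$. For the parent of $\log X_i$ we then have $h(1-t)\sim\alpha t$. Let $n-k_n$ be nondecreasing and $o(n)$, with $(n-k_n)/\log\log n\to\infty$. By Theorem \ref{depth}(b), the median of
\[
(n-k_n)\log(X_{k_n+1:n}/X_{k_n:n}),\qquad n\le N,
\]
converges almost surely to $(\log2)/\alpha$. The growth condition is the one under which Deheuvels et al.\ (1988) proved strong consistency of Hill's estimator, which uses all $n-k_n$ upper spacings of the current sample. We make no claim about the efficiency of either median.

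\subsection{Concluding Remarks}
Under (R), convergence of the relative frequencies in probability requires only that the depth tend to infinity in density. Almost sure convergence also depends on how the rank moves. Between the rates $\log\log n$ and $(\log\log n)^3$, the order of magnitude of the depth does not decide the matter, while the series in (C) does. We have kept $r$ and $s$ fixed and the ranks deterministic, and we have not described the set of limit points of the empirical distributions when (C) fails.

\end{document}
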